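# HOW LARGE MUST A DATA MIXING LAW BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data mixing law predicts the loss of a model from the proportions of $K$ sources in its training set. We determine how large such a law must be as $K$ grows, whatever its functional form. Our setting is the leading-order loss $\mathrm{Tr}(\Sigma^*(\sum_k q_k\Sigma_k)^{-1})/n$ of least squares and of regular well-specified likelihood models, in the worst case over matrices of any dimension.

Fix a relative error $\varepsilon$ and a bound $\kappa$ on the ratio of any two source weights. Let $\tau=\operatorname{arccosh}(1/\varepsilon)/\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, assume that $\tau>2$ is not an integer, and put $t=\lfloor\tau/2\rfloor$. Up to a factor $O(\log K)$, the smallest law that is accurate on all such mixtures has $K^{t+1}$ bits. Up to the same factor, $K^t$ training runs of constant precision are necessary and sufficient to predict the loss of a random mixture from a worst-case distribution. Laws that are linear in their parameters need order $K^{\lfloor\tau\rfloor}$ parameters, which is roughly the square. If the source covariances commute, a rational function with $O(K)$ terms is accurate on all these mixtures, and $O(\log K)$ runs suffice for a random mixture. At $\kappa=K^2$ and $\varepsilon=1/2$, the gap between commuting and general sources is exponential.

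## 1 INTRODUCTION

Training sets are assembled from many sources, and the loss of the trained model depends on their proportions. Trying every mixture is too expensive. The usual remedy is to train on a few mixtures, fit a formula, and use it to evaluate the others. This is useful only if the dependence of the loss on the mixture has a short description that can be learned from few runs. Does such a description exist when there are many sources?

We begin from the work of Hashimoto (2021). For least squares and well-specified likelihood models, that paper derives the approximation

$$L(n,q)\approx\frac{C(q)}{n},\qquad C(q)=\mathrm{Tr}\big(\Sigma^*\,\Sigma(q)^{-1}\big),\qquad \Sigma(q)=\sum_{k=1}^K q_k\Sigma_k \tag{1}$$

for the excess loss with $n$ samples from the mixture $q$. Here $\Sigma_k$ and $\Sigma^*$ are the second-moment or Fisher information matrices of source $k$ and of the test distribution. These matrices are too large to fit from a few losses. The paper therefore assumes that they are nearly diagonal in a common basis, and fits

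$$C_\lambda(q)=\sum_{i=1}^M\Big(\sum_{k=1}^K\lambda_{ik}q_k\Big)^{-1} \tag{2}$$

with $M=K+1$. Its experiments have three or four sources, and it closes by asking whether the approach extends to many.

We answer this question for the loss (1), and for all functional forms at once. For commuting sources the answer is yes: at any fixed accuracy and range of weights, $O(K)$ terms in (2) suffice in every dimension. For general sources, no functional form has a size bounded by one power of $K$ for all accuracies. We find the exact power at every accuracy outside a discrete set of thresholds, once the accuracy is fine enough to rule out affine laws.

This power is about half of what polynomial regression would suggest. The saving comes from positivity. The loss is close to a sum of squares, and we show how to learn that sum without estimating its coefficients. The matching lower bound comes from regression problems in which the mixture acts as an address and the loss returns the entry stored there.

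**Related work** Many mixing laws have followed (2), including exponential laws (Ye et al., 2025), regression on proxy runs (Liu et al., 2025), and joint laws in model size and composition (Shukor et al., 2025). Dai & Zheng (2026) derive a law from a model of capacity allocation. Baniecki et al. (2026) bound the estimation error in the coefficients of a linear law. Wu et al. (2026) characterize minimax risk for general source covariances and the risk of ridge regression for commuting ones. These works analyze a chosen form, or express the risk through the full covariance matrices. We know of no earlier characterization of the smallest possible law for (1).

Our question is also related to learning polynomials. Uniform recovery of a general low-degree polynomial takes at least on the order of as many evaluations as it has coefficients (van Doornmalen et al., 2026). Logarithmically many suffice for bounded polynomials in mean square under the uniform distribution on the cube (Eskenazis & Ivanisvili, 2022). Our bound on runs holds under every distribution of mixtures. Gunn (2026) sketches stable learning algorithms in order to predict individual data deletions, using access to the training computation. Our algorithms see only losses.

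Several of our tools are borrowed. The update rule is a matrix exponentiated gradient step (Tsuda et al., 2005), as used for quantum states by Aaronson et al. (2018). Describing a function by the mistakes of an online learner is standard (Floyd & Warmuth, 1995; Aaronson, 2005). Sums of squares give a similar halving of the exponent in tensor completion (Barak & Moitra, 2016). Our hard instances adapt the clock construction of Feynman (1985), which Harrow et al. (2009) applied to matrix inversion, and the Hadamard addressing of Bernstein & Vazirani (1997). Our contribution is to realize these constructions with data sources in such a way that the upper and lower bounds meet.

## 2 PROBLEM STATEMENT AND A FIRST EXAMPLE

We take $C(q)$ in (1) as the quantity to be predicted. The matrices $\Sigma^*,\Sigma_1,\dots,\Sigma_K$ are positive semidefinite, $\sum_k\Sigma_k$ is invertible, and the dimension is finite but arbitrary.

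We consider mixtures in which any two weights differ by a factor of at most $\kappa>1$. Since $C(aq)=C(q)/a$, it is equivalent to work on the box

$$Q=[1,\kappa]^K .$$

A reference mixture other than the uniform one can be absorbed by rescaling the $\Sigma_k$. We choose units in which $C(1,\dots,1)=1$, and write $\mathcal C_K$ for the resulting class of functions on $Q$. Multiplying every matrix on both sides by $(\sum_k\Sigma_k)^{-1/2}$ leaves $C$ unchanged, so we may assume

$$\sum_k\Sigma_k=I,\qquad \mathrm{Tr}\,\Sigma^*=1 .$$

Then $I\preceq\Sigma(q)\preceq\kappa I$ and $1/\kappa\le C(q)\le1$ on $Q$.

A prediction $\hat C(q)$ is *$\varepsilon$-accurate* if $|\hat C(q)/C(q)-1|\le\varepsilon$. We study two goals.

**Describing all mixtures.** A *law with $B$ bits* for a class is a family of at most $2^B$ functions such that, for each $C$ in the class, some member is $\varepsilon$-accurate on all of $Q$. The family may consist of formulas, tree ensembles, neural networks, or anything else.

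**Predicting a random mixture.** A procedure *predicts under* a distribution $\pi$ on $Q$ if, for each $C$ in the class, its output is $\varepsilon$-accurate at a fresh $q\sim\pi$ with overall probability at least $0.9$.

A *run with error $\nu$* at $q$ returns a number $Y$ with $|Y/C(q)-1|\le\nu$. The error may depend arbitrarily on the current and earlier runs, and it includes the finite-$n$ bias in (1).

Our lower bounds allow much more general experiments. A procedure *uses $B$ bits* if its output is determined by an independent random seed and a $B$-bit string that may depend arbitrarily on the matrices. For example, $N$ adaptive experiments that each report $b$ bits use $Nb$ bits. They may be noiseless, use any sample size, and use mixtures outside $Q$.

**Linear toy data:** Take $x\in\mathbb R^3$ and six sources. Source $(j,\pm)$ draws a standard Gaussian multiple of $(e_{j+1}\mp e_j)/2$, with indices modulo 3. The test point is $e_0$. For each $j$, choose a sign $z_j$, and give weight 4 to source $(j,z_j)$ and weight 1 to source $(j,-z_j)$. Then

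$$C=7/13\ \text{ if } z_0z_1z_2=1,\qquad C=13/28\ \text{ if } z_0z_1z_2=-1 .$$

These losses differ by 16%, yet no two of the three choices say anything about which one occurs. The loss multiplies the signs around the triangle. Section 3.2 replaces the signs by matrices.

## 3 METHOD AND THEORY

The thresholds in our results are

$$\gamma=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \varepsilon_m=\frac1{\cosh(m\gamma)},\qquad \tau=\frac{\operatorname{arccosh}(1/\varepsilon)}{\gamma}.$$

Thus $\cosh\gamma=\frac{\kappa+1}{\kappa-1}$, and $\varepsilon<\varepsilon_m$ exactly when $\tau>m$.

**Theorem 3.1.** *Fix $\kappa>1$ and $\varepsilon\in(0,1)$ such that $\tau>2$ is not an integer, and let $t=\lfloor\tau/2\rfloor$. The following hold for $\mathcal C_K$ as $K\to\infty$, with constants depending only on $\kappa$ and $\varepsilon$.*

*(a) There is a law with $O(K^{t+1}\log K)$ bits. Every law has $\Omega(K^{t+1})$ bits.*

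*(b) One algorithm predicts under every $\pi$ from $O(K^t\log K)$ runs at independent draws from $\pi$, each with a sufficiently small constant error. For some $\pi$, every procedure that predicts under $\pi$ uses $\Omega(K^t)$ bits, and so needs $\Omega(K^t/b)$ runs if each reports $b$ bits.*

*(c) The smallest linear space of functions that contains an $\varepsilon$-accurate approximation on $Q$ to every $C\in\mathcal C_K$ has dimension $\Theta(K^{\lfloor\tau\rfloor})$.*

We first describe the law and its fitting procedure, then the lower bounds, and then the commuting case. All proofs are in the appendix.

### 3.1 Sums of squares

Write $q_k=1+(\kappa-1)\cos^2(\omega_k/2)$ with $\omega_k\in[0,\pi]$. Fix an integer $t\ge0$. There are $D=\binom{K+t}{t}$ vectors $\beta$ of $K$ nonnegative integers with sum at most $t$. For each source $k$, define a feature vector $f_{k,+}(q)\in\mathbb R^D$ by

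$$f_{k,+}(q)_\beta=\sqrt2\cos\big((\beta_k+\tfrac12)\omega_k\big)\prod_{l\ne k,\ \beta_l>0}\sqrt2\cos(\beta_l\omega_l).$$

Define $f_{k,-}$ in the same way, with the first cosine replaced by a sine. Let $E(q)$ be the block-diagonal matrix with the $2K$ blocks $f_{k,\pm}(q)f_{k,\pm}(q)^\top$. It does not depend on the sources. Its size is $J\times J$ and it satisfies $0\preceq E(q)\preceq RI$, where

$$J=2KD,\qquad R=2^{t+1}D. \tag{3}$$

**Proposition 3.1.** *For every $C\in\mathcal C_K$ there is a matrix $G\succeq0$ with $\mathrm{Tr}\,G\le2$ such that $\mathrm{Tr}(GE(q))$ is $\varepsilon_{2t+2}$-accurate on $Q$.*

The blocks of $G$ have order $K^{2t+1}$ entries, and we do not try to estimate them. Instead we fit

$$\hat C(q)=\mathrm{Tr}\big(e^{H}E(q)\big),\qquad H=-(\ln J)I+\eta\sum_i\pm E(q^{(i)}), \tag{4}$$

whose parameters are a list of mixtures $q^{(i)}$ and signs.

To specify the procedure, let $\bar\varepsilon<\varepsilon$ be the accuracy of the representation, and put $g=\varepsilon-\bar\varepsilon$ and $\eta=g/(8R)$. Start with the empty list. When a run at $q$ returns $Y$:

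- If $\hat C(q)<(1-\varepsilon+g/4)Y$, append $q$ with sign $+$.
- If $\hat C(q)>(1+\varepsilon-g/4)Y$, append $q$ with sign $-$.
- Otherwise, leave the list unchanged.

**Proposition 3.2.** *Let $E(q)$ be any family of $J\times J$ matrices with $0\preceq E(q)\preceq RI$. Let $C\in\mathcal C_K$ and $0\le\bar\varepsilon<\varepsilon<1$. Suppose that $\mathrm{Tr}(GE(q))$ is $\bar\varepsilon$-accurate on $Q$ for some $G\succeq0$ with $\mathrm{Tr}\,G\le2$. On any sequence of runs in $Q$ with error $g/8$, the procedure makes at most*

$$U=\frac{32\,\kappa R\,(1+2\ln J)}{g^2}$$

*updates. Whenever it makes no update, its prediction was $\varepsilon$-accurate.*

The sequence may be chosen adversarially and may be arbitrarily long. The bound gives both of our guarantees.

**Corollary 3.1.** *Suppose that the hypothesis of Proposition 3.2 holds, with the same $E$, for every $C$ in a class. Then $\lceil10U\rceil$ runs with error $g/8$ at independent draws from $\pi$ suffice to predict under $\pi$. The class also has a law with $O\big((U+1)K\log(2+g^{-1}\ln\kappa)\big)$ bits.*

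With (3), we have $U=O(K^t\log K)$ for fixed $\kappa,\varepsilon,t$. Each update exponentiates $2K$ matrices of size $D$, so the cost is independent of the dimension of the model.

These upper bounds also cover the regularized criterion $\mathrm{Tr}(\Sigma^*(\Lambda+\sum_kn_k\Sigma_k)^{-1})$ for $n_k\in[n,\kappa n]$, which need not decay like $1/n$. It suffices to treat $\Lambda\succeq0$ as one more source, with weight 1.

### 3.2 Sources that store a table

We now extend the toy example to a ring of length $m\ge2$. The parameter is $\theta=(\theta_0,\dots,\theta_{m-1})$ with $\theta_j\in\mathbb R^r$ and indices modulo $m$. For each $j$, choose an orthogonal matrix $V_j$ and orthogonal projections $\Pi_{j,1},\dots,\Pi_{j,h}$ that sum to the identity. Define $2mh$ sources by

$$\theta^\top\Sigma_{j,i,\pm}\,\theta=\tfrac14\big\|\Pi_{j,i}(V_j^\top\theta_{j+1}\mp\theta_j)\big\|^2 .$$

The test matrix is given by $\theta^\top\Sigma^*\theta=\langle v,\theta_0\rangle^2$ for a unit vector $v$. If $K>2mh$, the remaining sources have matrix zero and weight 1.

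For signs $z=(z_{j,i})$, let $q(z)$ give weight $\kappa$ to source $(j,i,z_{j,i})$ and weight 1 to source $(j,i,-z_{j,i})$. Put

$$Z_j=\sum_iz_{j,i}\Pi_{j,i},\qquad W(z)=V_{m-1}Z_{m-1}\cdots V_0Z_0 .$$

**Proposition 3.3.** *These sources define a function $C\in\mathcal C_K$ with*

$$C(q(z))=\kappa^{-1/2}\sum_{l\in\mathbb Z}e^{-m\gamma|l|}\,v^\top W(z)^lv. \tag{5}$$

*If $W(z)v=\pm v$, this equals a constant $c_\pm$, and $c_+/c_-=(1+\varepsilon_m)/(1-\varepsilon_m)$.*

*If $\varepsilon<\varepsilon_m$, there are $\zeta\in(0,1)$ and $c_0$, depending only on $\kappa,\varepsilon,m$, with the following property. An $\varepsilon$-accurate prediction at $q(z)$ is above $c_0$ when $\|W(z)v-v\|\le\zeta$, and below $c_0$ when $\|W(z)v+v\|\le\zeta$.*

The numbers $\varepsilon_m$ thus govern both the approximation in Proposition 3.1 and the gap produced by the ring. This is why the exponents match. On a ring of length $2t$, we use $t$ steps to select an entry of a table, and the other $t$ steps to compare it with a vector specified by the mixture.

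**Proposition 3.4.** *Let $t\ge1$ and $\varepsilon<\varepsilon_{2t}$, and let $h$ be a power of two with $4th\le K$. The following hold already for matrices of dimension $2th^t$.*

*(a) For some $\pi$, every procedure that predicts under $\pi$ uses at least $h^t/2$ bits.*

*(b) There are $c,h_0>0$, depending only on $\kappa,\varepsilon,t$, such that for $h\ge h_0$ the following holds. Every procedure whose output is $\varepsilon$-accurate on all of $Q$ with probability at least $1/2$ uses at least $ch^{t+1}$ bits.*

Rings with $r=1$ give the bound for laws with a fixed set of features. It also applies to regression on the logarithm of the loss.

**Proposition 3.5.** *Let $m\ge2$ and $\varepsilon<\varepsilon_m$. Let $\mathcal V$ be a linear space of functions on $Q$. Suppose that every $C\in\mathcal C_K$ has an approximation $\hat C$ that is $\varepsilon$-accurate on $Q$, with $\hat C\in\mathcal V$ or $\ln\hat C\in\mathcal V$. Then $\dim\mathcal V\ge c\lfloor K/(2m)\rfloor^m$, where $c>0$ depends only on $\kappa,\varepsilon,m$.*

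For each $K$, these proofs use finitely many instances and mixtures, and strict inequalities between losses. They therefore remain valid if a sufficiently small multiple of the identity is added to every matrix. Rank deficiency plays no role.

### 3.3 Commuting sources

Let $\mathcal R_K\subset\mathcal C_K$ consist of the functions (2) with nonnegative coefficients, any finite number of terms, and value 1 at $(1,\dots,1)$. If the $\Sigma_k$ commute, diagonalizing them shows that $C\in\mathcal R_K$, whatever $\Sigma^*$ is. The number of terms obtained this way can be as large as the dimension. Far fewer are needed.

**Theorem 3.2.** *Let $K\ge2$, $\kappa>1$, $\varepsilon\in(0,1)$ and $s=\lceil4\kappa/\varepsilon\rceil$.*

*(a) Every $C\in\mathcal R_K$ has an approximation*

$$\hat C(q)=\frac1M\sum_{i=1}^M\frac{s}{q_{k_{i1}}+\dots+q_{k_{is}}},\qquad M=O\big(\kappa^2\varepsilon^{-2}K\log(2+\varepsilon^{-1}\ln\kappa)\big),$$

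*that is $\varepsilon$-accurate on $Q$. Hence $\mathcal R_K$ has a law with $Ms\lceil\log_2K\rceil$ bits.*

*(b) For $\mathcal R_K$, $O(\kappa^2\varepsilon^{-3}\log K)$ runs with error $\varepsilon/12$ suffice to predict under any $\pi$.*

*(c) For fixed $\kappa$ and $\varepsilon$, an approximation as in (a) can be found with probability at least $0.9$ from $O(K\log K)$ adaptive runs in $Q$, each correct to $O(\log K)$ bits.*

The constants in (a) and (b) are absolute. Part (a) supports the practice of taking the number of terms in (2) proportional to $K$.

## 4 NUMERICAL CONSEQUENCES

Table 1 evaluates the exponents in Theorem 3.1. It reports asymptotic worst-case rates, not experiments.

| Weight ratio $\kappa$ | Error $\varepsilon$ | Runs for a random mixture | Bits for all mixtures | Parameters of a linear law |
|---|---|---|---|---|
| 2 | 1% | $K$ | $K^2$ | $K^3$ |
| 4 | 1% | $K^2$ | $K^3$ | $K^4$ |
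| 10 | 1% | $K^4$ | $K^5$ | $K^8$ |
| 100 | 10% | $K^7$ | $K^8$ | $K^{14}$ |

Table 1. Growth in $K$ for general sources, up to a factor $O(\log K)$. For commuting sources, $O(\log K)$ runs and $O(K\log K)$ bits suffice in every row.

When the range of weights grows polynomially with $K$, the separation becomes exponential.

**Corollary 4.1.** *Let $K\ge8$, $\kappa=K^2$ and $\varepsilon=1/2$. Then $\mathcal R_K$ has a law with $K^{O(1)}$ bits, while every law for $\mathcal C_K$ has at least $2^{\lfloor K/8\rfloor-1}$ bits.*

## 5 DISCUSSION

The diagonalization step that leads from (1) to (2) carries much of the weight when there are many sources. With it, the rational law has nearly linear size and can be found from nearly linearly many precise runs. Without it, no choice of functional form avoids the exponents of Theorem 3.1, and the law (4) attains them. Any guarantee for a smaller law must therefore rest on an assumption about the sources or about the mixtures of interest.

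Our results concern the leading-order loss (1) in the worst case. The hard instances have dimension of order $K^t$, and the hard distribution of mixtures is specially designed. The lower bounds on runs assume finite precision. For general sources, we have determined the size of a law that is accurate everywhere, but not the number of runs needed to find one. Proposition 3.4(b) gives a lower bound for that problem, and we leave its exact exponent open.

## A APPENDIX

We will use a geometric grid twice. For $0<\delta\le1$, let $Q_\delta$ be the set of points of $Q$ whose coordinates are integer powers of $1+\delta$. Then $\ln|Q_\delta|=O(K\log(2+\delta^{-1}\ln\kappa))$. Rounding $q\in Q$ down gives $\tilde q\in Q_\delta$ with $\tilde q\le q\le(1+\delta)\tilde q$. Every $C\in\mathcal C_K$ is nonincreasing in each coordinate and homogeneous of degree $-1$, so

$$C(q)\le C(\tilde q)\le(1+\delta)C(q). \tag{6}$$

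### Proof of Proposition 3.1

Let $T_m$ be the Chebyshev polynomial of degree $m$, and set

$$P_m(x)=\frac1x\left(1-\varepsilon_mT_m\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\right).$$

The bracket vanishes at $x=0$ because $T_m(\cosh\gamma)=\cosh(m\gamma)$. Hence $P_m$ is a polynomial of degree $m-1$. On $[1,\kappa]$ we have $|xP_m(x)-1|\le\varepsilon_m$. Therefore $P_m(\Sigma(q))$ lies between $(1-\varepsilon_m)\Sigma(q)^{-1}$ and $(1+\varepsilon_m)\Sigma(q)^{-1}$ in the semidefinite order, and

$$F_m(q):=\mathrm{Tr}\big(\Sigma^*P_m(\Sigma(q))\big)\ \text{ is $\varepsilon_m$-accurate on } Q. \tag{7}$$

Take $m=2t+2$. By the Markov–Lukács theorem (Szegő, 1975, Theorem 1.21.1), a polynomial of degree $2t+1$ that is nonnegative on $[1,\kappa]$ has the form

$$(x-1)P_+(x)^2+(\kappa-x)P_-(x)^2$$

with real polynomials $P_\pm$ of degree at most $t$. Apply this to $P_m$. Since $\sum_k\Sigma_k=I$,

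$$\Sigma(q)-I=\sum_k(q_k-1)\Sigma_k,\qquad \kappa I-\Sigma(q)=\sum_k(\kappa-q_k)\Sigma_k .$$

It follows that

$$F_m(q)=\sum_k(q_k-1)\big\|\Sigma_k^{1/2}P_+(\Sigma(q))\Sigma^{*1/2}\big\|_F^2+\sum_k(\kappa-q_k)\big\|\Sigma_k^{1/2}P_-(\Sigma(q))\Sigma^{*1/2}\big\|_F^2 .$$

Each matrix entry inside these norms is a polynomial in $q$ of total degree at most $t$. Let $\mathcal P$ be the $D$-dimensional space of such polynomials. The $k$-th term of the first sum is a sum of squares of elements of $\cos(\omega_k/2)\,\mathcal P$. The $k$-th term of the second is a sum of squares of elements of $\sin(\omega_k/2)\,\mathcal P$.

The three functions

$$\cos(j\omega),\qquad \frac{\cos((j+\frac12)\omega)}{\cos(\omega/2)},\qquad \frac{\sin((j+\frac12)\omega)}{\sin(\omega/2)}$$

are polynomials of degree $j$ in $\cos\omega$, and $q_k$ is affine in $\cos\omega_k$. So the entries of $f_{k,+}$ lie in the first space and those of $f_{k,-}$ lie in the second. The $D$ entries of each vector are orthonormal under the uniform distribution of $\omega$ on $[0,\pi]^K$, and hence form a basis of their space.

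Each term of $F_m$ therefore equals $f_{k,\pm}^\top G_{k,\pm}f_{k,\pm}$ for some $G_{k,\pm}\succeq0$. Let $G$ be the block-diagonal matrix of these, so that $F_m(q)=\mathrm{Tr}(GE(q))$. By orthonormality, the average of $E(q)$ over $\omega$ is $I$. Thus $\mathrm{Tr}\,G$ is the average of $F_m$, which is at most $1+\varepsilon_m\le2$. ∎

### Proof of Proposition 3.2

Write $C$, $\hat C$ and $F=\mathrm{Tr}(GE)$ for the values at the current mixture. If there is no update, then

$$1-\varepsilon\le(1-\varepsilon+\tfrac g4)(1-\tfrac g8)\le\hat C/C\le(1+\varepsilon-\tfrac g4)(1+\tfrac g8)\le1+\varepsilon .$$

To count the updates, consider $\Phi(H)=\mathrm{Tr}\,e^H-\mathrm{Tr}(GH)$. In an eigenbasis of $H$, with eigenvalues $a_i$, it equals $\sum_i(e^{a_i}-G_{ii}a_i)$. Since $0\le G_{ii}\le2$, every term is nonnegative. Initially $\Phi\le1+2\ln J$.

We use the Golden–Thompson inequality $\mathrm{Tr}\,e^{A+A'}\le\mathrm{Tr}(e^Ae^{A'})$ for symmetric matrices. Together with $e^x\le1+x+x^2$ for $|x|\le1$ and $E^2\preceq RE$, it gives

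$$\Phi(H\pm\eta E)-\Phi(H)\le\eta\big(\pm(\hat C-F)+\tfrac g8\hat C\big). \tag{8}$$

For an update with sign $+$,

$$\hat C<(1-\bar\varepsilon-\tfrac{3g}4)(1+\tfrac g8)C\le(1-\bar\varepsilon-\tfrac g2)C .$$

Since $F\ge(1-\bar\varepsilon)C$, we get $(1+\frac g8)\hat C-F\le-gC/4$.

For an update with sign $-$,

$$\hat C>(1+\bar\varepsilon+\tfrac{3g}4)(1-\tfrac g8)C\ge(1+\bar\varepsilon+\tfrac g2)C .$$

Since $F\le(1+\bar\varepsilon)C$, we get $F-(1-\frac g8)\hat C\le-gC/4$.

By (8) and $C\ge1/\kappa$, every update lowers $\Phi$ by at least $\eta g/(4\kappa)=g^2/(32\kappa R)$. There can be at most $U$ of them. ∎

### Proof of Corollary 3.1

Run the procedure on $N=\lceil10U\rceil$ independent draws from $\pi$. Output the predictor that it held just before a uniformly random round.

The predictor before round $i$ is independent of the $i$-th draw. Its probability of failing at a fresh draw therefore equals its probability of failing at the $i$-th draw, and such a failure causes an update. The overall failure probability is at most $U/N\le0.1$.

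For the law, use the target accuracy $\varepsilon'=\bar\varepsilon+g/2$ and the grid $Q_{g/4}$. Supply exact values at grid points that cause an update, until no such point remains. By Proposition 3.2, this takes at most $4U$ updates, and the final predictor is $\varepsilon'$-accurate on the grid.

The predictor is determined by the list of grid points and signs, which takes the stated number of bits. At a general $q$, predict $\hat C(\tilde q)$. By (6), its ratio to $C(q)$ lies between $1-\varepsilon'$ and $(1+\varepsilon')(1+g/4)\le1+\varepsilon$. ∎

### Proof of Proposition 3.3

Summing the quadratic forms over $i$ and both signs gives $\frac12(\|\theta_j\|^2+\|\theta_{j+1}\|^2)$. Summing over $j$ shows that the source matrices add up to $I$. Also $\mathrm{Tr}\,\Sigma^*=1$, so $C\in\mathcal C_K$.

Define an orthogonal matrix $S$ by $(S\theta)_{j+1}=V_jZ_j\theta_j$. Expanding the squares gives

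$$\theta^\top\Sigma(q(z))\,\theta=\frac{\kappa+1}2\|\theta\|^2-\frac{\kappa-1}2\langle\theta,S\theta\rangle .$$

With $\rho=e^{-\gamma}$ we have $\rho^{-1}+\rho=2\frac{\kappa+1}{\kappa-1}$ and $\rho^{-1}-\rho=\frac{4\sqrt\kappa}{\kappa-1}$. Hence

$$\Sigma(q(z))=\frac{\kappa-1}{4\rho}(I-\rho S)(I-\rho S^{-1}),\qquad \Sigma(q(z))^{-1}=\kappa^{-1/2}\sum_{l\in\mathbb Z}\rho^{|l|}S^l .$$

The matrix $S^l$ maps block 0 to block $l$ modulo $m$, and $S^m$ acts on block 0 as $W(z)$. This proves (5).

If $W(z)v=\pm v$, summing the series gives

$$c_\pm=\kappa^{-1/2}\,\frac{1\pm\rho^m}{1\mp\rho^m},\qquad \frac{c_+}{c_-}=\frac{\cosh(m\gamma)+1}{\cosh(m\gamma)-1}=\frac{1+\varepsilon_m}{1-\varepsilon_m}.$$

For $\varepsilon<\varepsilon_m$ we therefore have $(1+\varepsilon)c_-<(1-\varepsilon)c_+$. Let $c_0$ be the midpoint of these two numbers.

If $\|W(z)v\mp v\|\le\zeta$, telescoping gives $|v^\top W(z)^lv-(\pm1)^l|\le|l|\zeta$. By (5),

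$$|C(q(z))-c_\pm|\le\zeta\sum_{l\in\mathbb Z}|l|\rho^{m|l|}.$$

The series converges, so a sufficiently small $\zeta$ has the required property. ∎

### Proof of Proposition 3.4

Take $m=2t$ and $\mathbb R^r=(\mathbb R^h)^{\otimes t}$. Let $\Pi_{j,i}$ act as $e_ie_i^\top$ on tensor factor $1+(j\bmod t)$, and as the identity on the other factors. Let $V_{t-1}=V$ be an orthogonal matrix to be chosen, and let every other $V_j$ be the identity.

For a tuple $x=(x_1,\dots,x_t)$ of vectors in $\{\pm1\}^h$, write $[x]=h^{-t/2}x_1\otimes\dots\otimes x_t$. We use the same notation for shorter tuples, normalized to unit length. Let $v=[(\mathbf 1,\dots,\mathbf 1)]$.

Split $z=(x,y)$ into its first $t$ and last $t$ sign vectors. Then $W(z)=Z(y)VZ(x)$, where $Z(x)=\bigotimes_j\mathrm{diag}(x_j)$. Since $Z(x)v=[x]$ and $Z(y)$ is an orthogonal involution,

$$\|W(z)v\mp v\|=\big\|V[x]\mp[y]\big\|. \tag{9}$$

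Let $w_1,\dots,w_h\in\{\pm1\}^h$ be the rows of a Hadamard matrix. For a tuple $a$ of indices, put $w_a=(w_{a_1},w_{a_2},\dots)$. The vectors $[w_a]$ with $a\in\{1,\dots,h\}^t$ form an orthonormal basis.

**Part (a).** For signs $\sigma=(\sigma_a)$, define $V[w_a]=\sigma_a[w_a]$. Let $\pi$ be uniform on the $h^t$ mixtures $q(w_a,w_a)$. By (9) and Proposition 3.3, comparing an $\varepsilon$-accurate prediction at $q(w_a,w_a)$ with $c_0$ reveals $\sigma_a$.

Draw $\sigma$ uniformly. A procedure that predicts under $\pi$ gives guesses $\hat\sigma_a$ whose error probabilities $p_a$ have average at most $0.1$. Let $\mathsf H$ be the binary entropy, and let $\mathsf I$ denote mutual information. Independence of the $\sigma_a$, Fano's inequality and concavity of $\mathsf H$ give

$$B\ge\mathsf I(\sigma;\hat\sigma)\ge\sum_a\mathsf I(\sigma_a;\hat\sigma_a)\ge\sum_a\big(1-\mathsf H(p_a)\big)\ge h^t\big(1-\mathsf H(0.1)\big)\ge h^t/2 .$$

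**Part (b).** We now store a whole sign vector at each address. Let $h'=\lfloor c_1\zeta^2h\rfloor$, where $c_1\in(0,1)$ is a small absolute constant. A *table* consists of one matrix $X_a\in\{\pm1\}^{h\times h'}$ for each $a\in\{1,\dots,h\}^{t-1}$. When $t=1$ there is a single matrix. Call the table *admissible* if every singular value of every $X_a/\sqrt h$ is within $\zeta/2$ of 1.

For a uniformly random sign matrix, all singular values lie within $c_2\sqrt{h'}+u$ of $\sqrt h$ with probability at least $1-2e^{-c_3u^2}$, where $c_2,c_3>0$ are absolute (Vershynin, 2010, Theorem 5.39). Take $u=\zeta\sqrt h/4$ and $c_1\le1/(16c_2^2)$. For large $h$, each matrix meets the condition with probability at least $1/2$. A uniformly random table is thus admissible with probability at least $2^{-h^{t-1}}$.

Given an admissible table, replace all singular values of $X_a/\sqrt h$ by 1. The result has orthonormal columns and is within $\zeta/2$ of $X_a/\sqrt h$ in operator norm. So there is an orthogonal $h\times h$ matrix $O_a$ with

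$$\|O_aw_i-X_{a,i}\|\le\tfrac\zeta2\sqrt h\qquad(1\le i\le h'),$$

where $X_{a,i}$ is the $i$-th column of $X_a$. Associate with the table the instance in which

$$V=\sum_a[w_a][w_a]^\top\otimes O_a .$$

For $\xi\in\{\pm1\}^h$, let $q_{a,i,\xi}$ be the mixture with $x=(w_a,w_i)$ and $y=(w_a,\xi)$. It does not depend on the table. At this mixture, (9) equals $\|O_aw_i\mp\xi\|/\sqrt h$. That is at most $\zeta$ whenever $\xi$ is within Hamming distance $\Delta=\zeta^2h/16$ of $\pm X_{a,i}$.

Now fix any function $\hat C$, and let $A_{a,i}=\{\xi:\hat C(q_{a,i,\xi})>c_0\}$. If $\hat C$ is $\varepsilon$-accurate on $Q$ for the instance of a table, Proposition 3.3 implies

$$\mathrm{dist}(X_{a,i},A_{a,i}^c)>\Delta\quad\text{and}\quad\mathrm{dist}(-X_{a,i},A_{a,i})>\Delta\qquad\text{for all }a,i. \tag{10}$$

We show that few tables satisfy (10). Let $\xi$ be uniform on the cube, let $A$ be a nonempty subset, and put $\bar d=\mathbb E\,\mathrm{dist}(\xi,A)$. The bounded differences inequality gives

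$$\mathbb P(\xi\in A)\le e^{-2\bar d^2/h},\qquad \mathbb P(\mathrm{dist}(\xi,A)>\Delta)\le e^{-2(\Delta-\bar d)_+^2/h}.$$

The product of these probabilities is at most $e^{-\Delta^2/h}$. One of $A_{a,i}$ and its complement has probability at least $1/2$. So for each pair $(a,i)$, a uniformly random column satisfies (10) with probability at most $2e^{-\zeta^4h/256}$.

The $h'h^{t-1}$ columns of a uniformly random table are independent. Hence a single function $\hat C$ is accurate for at most a fraction

$$p=2^{h^{t-1}}\big(2e^{-\zeta^4h/256}\big)^{h'h^{t-1}}$$

of the admissible tables.

For each value of its seed, a procedure that uses $B$ bits has at most $2^B$ possible outputs. On a uniformly random admissible table it succeeds with probability at most $2^Bp$. We must therefore have $2^Bp\ge1/2$, which gives $B\ge ch^{t+1}$ for large $h$. ∎

### Proof of Proposition 3.5

Let $h=\lfloor K/(2m)\rfloor$, which we may assume is positive, and take $r=1$ and $v=V_j=1$. For each tuple $a=(a_0,\dots,a_{m-1})\in\{1,\dots,h\}^m$, consider the ring in which $\Pi_{j,i}=1$ if $i=a_j$ and $\Pi_{j,i}=0$ otherwise. Then

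$$W(z)=\chi_a(z):=\prod_jz_{j,a_j}.$$

The $h^m$ functions $\chi_a$ are orthonormal for uniformly random $z$.

Let $\hat C$ be the approximation for this ring, and let $\phi_a(z)$ be whichever of $\hat C(q(z))$ and $\ln\hat C(q(z))$ comes from $\mathcal V$. We have $(1-\varepsilon)/\kappa\le\hat C\le2$, so $\phi_a$ is bounded by a constant. By Proposition 3.3, $\hat C\ge(1-\varepsilon)c_+$ where $\chi_a=1$, and $\hat C\le(1+\varepsilon)c_-<(1-\varepsilon)c_+$ where $\chi_a=-1$. Thus

$$\mathbb E[\phi_a\chi_a]\ge\sqrt c\,\|\phi_a\|_2>0$$

for some $c>0$ depending only on $\kappa,\varepsilon,m$.

Let $\Pi$ be the orthogonal projection onto the restriction of $\mathcal V$ to the mixtures $q(z)$. Then $\|\Pi\chi_a\|_2^2\ge c$ for every $a$, and so

$$\dim\mathcal V\ge\mathrm{Tr}\,\Pi\ge\sum_a\|\Pi\chi_a\|_2^2\ge ch^m. \qquad∎$$

### Proof of Theorem 3.1

Since $2t<\tau<2t+2$, we have $\varepsilon_{2t+2}<\varepsilon<\varepsilon_{2t}$.

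For the upper bounds in (a) and (b), apply Proposition 3.1 and Corollary 3.1 with $\bar\varepsilon=\varepsilon_{2t+2}$. By (3), $U=O(K^t\log K)$.

For the lower bounds, apply Proposition 3.4 with the largest power of two $h\le K/(4t)$, which exceeds $K/(8t)$. A law with $B$ bits is a procedure that uses $B$ bits, namely the index of an accurate member.

For (c), let $m=\lfloor\tau\rfloor$, so that $\varepsilon_{m+1}<\varepsilon<\varepsilon_m$. Proposition 3.5 gives the lower bound. By (7), the polynomial $F_{m+1}$ is $\varepsilon$-accurate, and its degree is at most $m$. Such polynomials form a space of dimension $\binom{K+m}{m}=O(K^m)$. ∎

### Proof of Theorem 3.2

After normalizing each term, we can write $C(q)=\sum_ip_i/\langle\lambda_i,q\rangle$, where $p$ and every $\lambda_i$ are probability vectors. Let $\mu$ be the distribution of the tuple $\mathbf k=(k_1,\dots,k_s)$ obtained by drawing $i\sim p$ and then drawing $s$ independent indices from $\lambda_i$. Put

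$$\psi_{\mathbf k}(q)=\frac s{q_{k_1}+\dots+q_{k_s}}\in[1/\kappa,1],\qquad F(q)=\mathbb E_\mu\psi_{\mathbf k}(q).$$

Given $i$, the variable $X=1/\psi_{\mathbf k}(q)\ge1$ has mean $a=\langle\lambda_i,q\rangle$ and variance at most $\kappa a/s$. Therefore

$$0\le\mathbb E\frac1X-\frac1a=\mathbb E\frac{(X-a)^2}{a^2X}\le\frac\kappa{sa}.$$

Averaging over $i$ gives

$$C\le F\le(1+\varepsilon/4)\,C\quad\text{on }Q. \tag{11}$$

**Part (a).** We use Maurey's sampling argument. Let $\hat C$ be the average of $\psi_{\mathbf k}$ over

$$M=\big\lceil8\kappa^2\varepsilon^{-2}\ln(40|Q_{\varepsilon/4}|)\big\rceil$$

independent draws from $\mu$. By Hoeffding's inequality and a union bound, with probability at least $0.95$ we have $|\hat C-F|\le\varepsilon/(4\kappa)\le\varepsilon C/4$ on $Q_{\varepsilon/4}$. On this event, (11) shows that $\hat C$ is $\varepsilon/2$-accurate on the grid.

Both $C$ and $\hat C$ belong to $\mathcal C_K$ and satisfy (6). Hence, on all of $Q$,

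$$1-\varepsilon\le\frac{1-\varepsilon/2}{1+\varepsilon/4}\le\frac{\hat C}{C}\le(1+\varepsilon/2)(1+\varepsilon/4)\le1+\varepsilon .$$

**Part (b).** Apply Corollary 3.1 with $E(q)=\mathrm{diag}(\psi_{\mathbf k}(q))$ and $G=\mathrm{diag}(\mu)$. Here $J=K^s$ and $R=1$, and $\bar\varepsilon=\varepsilon/4$ by (11). Then $g/8=3\varepsilon/32\ge\varepsilon/12$ and $U=O(\kappa^2\varepsilon^{-3}\log K)$.

**Part (c).** It suffices to sample from $\mu$ using runs. For a product set $A=A_1\times\dots\times A_s$, put $a_{ij}=\langle\lambda_i,\mathbf 1_{A_j}\rangle\in[0,1]$, so that $\mu(A)=\sum_ip_i\prod_ja_{ij}$. Let $0<\delta\le(\kappa-1)/s$. Applying the fundamental theorem of calculus $s$ times to $x\mapsto1/x$ gives

$$\frac1{s!\,\delta^s}\sum_{T\subseteq\{1,\dots,s\}}(-1)^{|T|}\,C\Big(\mathbf 1+\delta\sum_{j\in T}\mathbf 1_{A_j}\Big)=\sum_ip_i\Big(\prod_ja_{ij}\Big)\int_{[0,1]^s}\Big(1+\delta\sum_ja_{ij}u_j\Big)^{-s-1}du .$$

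Each integral lies in $[1-s(s+1)\delta,\,1]$. So $2^s$ runs in $Q$ with error $\nu$ estimate $\mu(A)$ to within

$$s(s+1)\delta+\frac{2^s\nu}{s!\,\delta^s}.$$

Choose $\delta$, and then $\nu$, to make this at most $\xi=1/(20MK^s)$. For fixed $\kappa$ and $\varepsilon$, both can be taken to be $K^{-O(1)}$, so $O(\log K)$ bits of precision suffice. Replace negative estimates by zero.

Arrange the $K^s$ tuples as the leaves of a binary tree, by repeatedly bisecting the first coordinate, then the second, and so on. Every node is a product set. The depth is at most $s\lceil\log_2K\rceil$, and there are fewer than $K^s$ internal nodes.

Walk down from the root. At a node whose children have masses $a,b$ and estimates $\hat a,\hat b$, choose the first child with probability $\hat a/(\hat a+\hat b)$, or with probability $1/2$ if both estimates vanish. If $a+b>0$ and $\hat a+\hat b>0$, then

$$(a+b)\left|\frac{\hat a}{\hat a+\hat b}-\frac a{a+b}\right|=\frac{|\hat a(b-\hat b)+\hat b(\hat a-a)|}{\hat a+\hat b}\le\xi .$$

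If both estimates vanish, the same bound holds because $a+b\le2\xi$.

Couple this walk with the walk that uses the exact masses. The probability that they first separate at any given node is at most $\xi$. Thus all $M$ walks agree with exact independent draws from $\mu$, except with probability at most $MK^s\xi=0.05$. Together with part (a), this gives success probability at least $0.9$. The number of runs is at most $2^{s+1}Ms\lceil\log_2K\rceil=O(K\log K)$. ∎

### Proof of Corollary 4.1

The upper bound is Theorem 3.2(a). For the lower bound, take $t=\lfloor K/8\rfloor$ and $h=2$, so that $4th\le K$. Here $\gamma=\ln\frac{K+1}{K-1}\le\frac2{K-1}$, so $2t\gamma<1$ and $\varepsilon_{2t}>1/\cosh 1>1/2$. A law that is accurate on all of $Q$ predicts under every distribution. Proposition 3.4(a) therefore gives $B\ge2^{t-1}$. ∎
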